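# The Optimal Rate of Full Rank Bilinear Minimax Problems with a Constrained Primal Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** First order methods generally need order $1/\epsilon$ steps to solve the smooth convex concave problem $\min_{w\in W}\max_{v\in V}f(w)+\langle w,Av\rangle-h(v)$. Song, Jiang and Ma reduced this to $\tilde O(\kappa\sqrt{L/\epsilon}\log\frac1\epsilon)$ when $A$ has full column rank with condition number $\kappa$ and $W=\mathbb R^d$. Their result and its successors need the primal constraint to be absent or inactive. We remove this restriction. For every closed convex $W$ accessed by projections, our method needs $O(\kappa\sqrt{M/\epsilon})$ oracle calls plus an additive polylogarithmic term, where $M$ is $L$ plus a multiple of the curvature of $W$ at the target resolution. This gives $O(\kappa/\sqrt\epsilon)$ for $\mathbb R^d$, balls and all other sets of bounded curvature, and $O(\kappa\epsilon^{-1/(1+\theta)})$ for boundaries that are smooth of order $1+\theta$. The method needs neither the curvature nor the least singular value of $A$. A matching lower bound for deterministic methods shows that the $1/\epsilon$ rate can be broken exactly when the modulus of smoothness of the primal sets is $o(t)$.

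## 1 Introduction

### 1.1 Background

We study the problem
$$\min_{w\in W}\max_{v\in V}\ \Phi(w,v)\doteq f(w)+\langle w,Av\rangle-h(v),\tag{1}$$
where $W\subset\mathbb R^d$ and $V\subset\mathbb R^n$ are closed convex sets and $f,h$ are convex and smooth. One call of the first order oracle returns
$$\big(\nabla f(w),\ \nabla h(v),\ \mathrm{Prj}_W(w),\ \mathrm{Prj}_V(v),\ A^Tw,\ Av\big),\tag{2}$$
with $\nabla h$ available only on $V$. An $\epsilon$-accurate solution can be found with $O(1/\epsilon)$ calls [2, 3]. This cannot be improved if only the norm of $A$ is bounded [4].

Song, Jiang and Ma [1] obtained the rate $O(\epsilon^{-1/2}\log\frac1\epsilon)$ under two conditions: $A$ has full column rank, and $W=\mathbb R^d$. Together these make the dual problem strongly concave. A single active constraint on $w$ can destroy this property, even if $W$ is a half-space.

We show that acceleration survives nevertheless. A smooth boundary has one normal direction at each point, so the dual problem degenerates along only one direction at a time. That direction can be searched at the price of a constant factor. Our main result (Corollary 1) applies to every closed convex $W$, and Theorem 3 shows that its dependence on the geometry of $W$ is optimal.

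### 1.2 Formulation

As in [1], write $x=(w,v)$, $X=W\times V$, $g(x)=f(w)+h(v)$ and $Qx=(Av,-A^Tw)$. For $\bar x=(\bar w,\bar v)$ and $y=(w,v)$ in $\mathbb R^d\times V$, let
$$\Gamma(\bar x;y)\doteq g(\bar x)-g(y)+\langle Qy,\bar x-y\rangle=\Phi(\bar w,v)-\Phi(w,\bar v).$$
This function is convex in $\bar x$, and $\Gamma(\bar x;y)=-\Gamma(y;\bar x)$.

Fix a starting point $x_0=(w_0,v_0)\in X$, a radius $R>0$ and a penalty $G>0$. Put $X_R=\{y\in X:\|y-x_0\|\le R\}$. We seek $\bar x\in\mathbb R^d\times V$ with
$$\mathcal E(\bar x)\doteq\sup_{y\in X_R}\Gamma(\bar x;y)+G\,\mathrm{dist}(\bar w,W)\le\epsilon.\tag{3}$$
For $W=\mathbb R^d$ this is the criterion of [1], with the radius made explicit. Corollary 2 gives a value of $G$ for which (3) yields an exactly feasible solution.

**Assumption 1.** The function $g$ is convex on $\mathbb R^d\times V$, and its gradient is $L$-Lipschitz there, with $L>0$.

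**Assumption 2.** We have $0\prec\sigma_{\min}^2I\preceq A^TA\preceq\sigma_{\max}^2I$. We write $\kappa=\sigma_{\max}/\sigma_{\min}$.

The set $W$ enters our bounds through one quantity. Call $(z,e)$ an *inward pair* if $z\in\partial W$ and $\langle\nu,e\rangle\le0$ for some unit outer normal $\nu$ of $W$ at $z$. The *curvature of $W$ at resolution $\gamma>0$* is
$$C_W(\gamma)\doteq\min\{C\ge0:\ \mathrm{dist}(z+e,W)\le\gamma+C\|e\|^2\text{ for all inward pairs }(z,e)\}.$$
Thus $C_{\mathbb R^d}=0$. Since $\mathrm{dist}(z+e,W)\le\|e\|$, every $W$ has $C_W(\gamma)\le1/(4\gamma)$. For $k\ge1$, convexity gives $\mathrm{dist}(z+e,W)\le\frac1k\mathrm{dist}(z+ke,W)$, so
$$C_W(\gamma/k)\le k\,C_W(\gamma).\tag{4}$$
Finally, define
$$M\doteq L+G\,C_W(\epsilon/G),\qquad \Lambda\doteq\ln\frac{16\Delta_0}{\epsilon},$$
$$\Delta_0\doteq R\|\nabla g(x_0)+Qx_0\|+(L+\sigma_{\max})R^2+GR+\epsilon.$$
We will reach (3) with $O(\kappa R\sqrt{M/\epsilon}+\kappa\Lambda^2)$ oracle calls.

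### 1.3 Technical Novelty

We call our algorithm the corrected accelerated extragradient (CAXG) method. It rests on three ideas.

The first is to replace strong concavity of the dual by a *segment of multiplier estimates*. At the current point $\bar w$, with normal $\nu$, we solve $\nabla f(\bar w)+Av+tG\nu\approx0$ for $v$ by least squares. The size $t\in[0,1]$ of the normal force is left unknown.

The second is to *correct the old point*. A solution computed near this segment has a residual $p$, which a primal shift $e$ with $A^Te\approx-p$ cancels. We apply the shift to $\bar w$, where the gradient and the normal are known, and then average with the new solution. All first order terms cancel, and the second order terms can be computed. Testing them makes the method adaptive.

The third is a *search over $t$ with a bounded number of probes at each accuracy level*. Plain bisection at full accuracy would multiply the complexity by $\log\frac1\epsilon$.

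### 1.4 Related Work

**Table 1.** Oracle calls for (1). The last three rows omit the additive term $O(\kappa\Lambda^2)$.

| Method | Primal set | Complexity bound |
|---|---|---|
| Accelerated primal-dual [3] | any | $O(R\sqrt{L/\epsilon}+\sigma_{\max}R^2/\epsilon)$ |
| BAXG [1] | $\mathbb R^d$ | $\tilde O(\kappa R\sqrt{L/\epsilon}\log\frac1\epsilon)$ |
| Inexact proximal point [5] | $\mathbb R^d$ | $\kappa R\sqrt{L/\epsilon}$ times logarithmic factors |
| APAPC [6] | $\mathbb R^d$ | $O(1/\sqrt\epsilon)$ for fixed problem data |
| **This paper** | any | $O(\kappa R\sqrt{M/\epsilon})$ |
| **This paper** | inner rolling ball of radius $\rho\le\infty$ | $O(\kappa R\sqrt{(L+G/\rho)/\epsilon})$ |
| **This paper** | modulus $Ht^{1+\theta}$, $0<\theta\le1$ | $O(\kappa R\sqrt{L/\epsilon}+\kappa R(GH/\epsilon)^{1/(1+\theta)})$ |

The closest successors of [1] treat an unconstrained primal variable and a dual term given by its proximal map. Zhu, Chen, Zhang and Wen [5] prove upper and lower bounds that match up to logarithms, the latter for linear span methods. Condat, Sadiev and Richtárik [6] obtain an $O(1/t^2)$ rate with a single loop, using the dual strong convexity modulus. Hence a logarithm-free dependence on $\epsilon$ is already known in that setting. They exclude nonsmooth primal terms, such as the indicator of $W$, because this modulus is then lost.

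Nguyen and Gasnikov [7] allow constraints on both variables. To exploit $\sigma_{\min}$, however, they require the relevant normal vector at the solution to vanish. Linearly convergent regimes are studied in [8, 9, 10].

Liu and Grimmer [11] accelerate gauge methods when the objective and all constraint sets are smooth. In (1) the set $V$ is arbitrary, so the primal objective can be nonsmooth or extended-valued. To our knowledge, no dimension-free $o(1/\epsilon)$ bound was known for (1) with oracle (2), arbitrary $V$ and an active smooth primal constraint.

Several of our tools are borrowed.

- Least squares multipliers and correction steps come from sequential quadratic programming [15]. Restarts anchored at the current gradient appear in [9].
- Chebyshev polynomials are used in a similar way in [8, 17].
- Algorithm 2 is a variant of mirror-prox sliding [13] with Tseng's step [14].
- Xu [12] searches over the multipliers of a few functional constraints, at a logarithmic cost. Our recovery of a solution from cuts follows [16].
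- The lower bound combines a slowed chain, as in [17, 5], with Nemirovsky's rotation argument [18].

### 1.5 Motivating Examples

The first example is robust regression with a norm bound:
$$\min_{\|w\|\le\rho}f(w)+\|A^Tw-b\|_1.$$
Here $V$ is the unit cube and $h$ is linear. More generally, suppose that each boundary point $z$ of $W$ lies on a ball of radius $\rho$ contained in $W$. That ball has center $z-\rho\nu$, so inward pairs satisfy $\mathrm{dist}(z+e,W)\le\sqrt{\rho^2+\|e\|^2}-\rho$. Hence $C_W\le1/(2\rho)$. This covers ellipsoids, half-spaces and the $\rho$-neighborhood of any convex set. Taking $V=\mathbb R^n$ or $V=\mathbb R^n_+$ gives linearly constrained problems over such sets.

The second example has an extra convex term $\Psi(w)$ that is only Hölder smooth:
$$\Psi(w+e)-\Psi(w)-\langle\nabla\Psi(w),e\rangle\le H\|e\|^{1+\theta}.$$
Replace $\Psi(w)$ by a new variable $\xi$ and let $W$ be the epigraph of $\Psi$. The coupling matrix gains a zero row and keeps its singular values. If we can project onto this epigraph, the last row of Table 1 applies (see (18)).

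*Notations.* Norms are Euclidean or spectral, and $s_+=\max\{s,0\}$. The dual block of a pair $u$ is $u^v$. In our theorems, $O(\cdot)$ hides only absolute constants.

## 2 Corrected Accelerated Extragradient Method

We may assume that $g$ is $(2\epsilon/R^2)$-strongly convex. Otherwise, add $\frac{\epsilon}{2R^2}\|x-x_0\|^2$ to $g$ and solve to accuracy $\epsilon/2$. This lowers $\mathcal E$ by at most $\epsilon/2$. By (4), it replaces $M$ by at most $2M+\epsilon/R^2$, and it increases $\Lambda$ by $O(1)$. Our final bound therefore changes by a constant factor. Strong convexity is used only in Lemma 1.

Least squares problems are solved with a fixed polynomial. For an integer $S\ge2\Lambda$, let $T_S$ be the Chebyshev polynomial of degree $S$, let $\tau=\Lambda/S$, and set
$$E_S(\lambda)=\frac{T_S\big(\frac{1+\tau^2-2\lambda/\sigma_{\max}^2}{1-\tau^2}\big)}{T_S\big(\frac{1+\tau^2}{1-\tau^2}\big)},\qquad P_S(\lambda)=\frac{1-E_S(\lambda)}{\lambda},\qquad B_S=A\,P_S(A^TA).$$
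Since $E_S(0)=1$, $P_S$ is a polynomial. A product with $B_S$ or $B_S^T$ costs $O(S)$ oracle calls.

**Algorithm 1 (CAXG).** In Phase I, run the steps below with $W$ replaced by $\mathbb R^d$ everywhere, including in $X$ and $\mathcal E$. Call the output $x^{\rm I}=(w^{\rm I},v^{\rm I})$. If $w^{\rm I}\in W$, return $x^{\rm I}$. Otherwise, in Phase II, run the steps with the true $W$ and return their output.

1. Set $\bar x=(\bar w,\bar v)=x_0$ and $\Delta=\Delta_0$.
2. If $\Delta\le\epsilon$, output $\bar x$.
3. (Phase II only.) If $\bar w\in W$, bisect the segment $[\bar x,x^{\rm I}]$ until its length is at most $\Delta/(8G)$. Always keep one end whose primal block is in $W$ and one whose primal block is not. Replace $\bar x$ by the latter end.
4. Set $z=\mathrm{Prj}_W(\bar w)$. Set $\nu=0$ in Phase I and $\nu=(\bar w-z)/\|\bar w-z\|$ in Phase II. Set $S=\lceil2\Lambda+R\sqrt{L/\Delta}\,\rceil$.
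5. Set $\beta=216\sigma_{\max}^2R^2/(\Delta S^2)$ and $c(t)=v_0-B_S^T(\nabla f(\bar w)+Av_0+tG\nu)$.
6. By Algorithm 3, find $x'\in X$ and $p\in\mathbb R^n$ such that, for all $y=(w,v)\in X_R$ and all $t\in[0,1]$,
$$\Gamma(x';y)\le\frac\Delta8+\langle p,v-c(t)\rangle-\frac{\|p\|^2}{16\beta}.\tag{5}$$
7. Set $e=-B_Sp$ and
$$\Xi=\frac L2\|e\|^2+G\big(\mathrm{dist}(z+e,W)-\langle\nu,e\rangle_+\big)+R\|p+A^Te\|-\frac{\|p\|^2}{16\beta}.$$
If $\Xi>\Delta/4$, double $S$ and go to Step 5.
8. Set $x^+=\frac12\big((\bar w+e,\bar v)+x'\big)$. Replace $(\bar x,\Delta)$ by $(x^+,3\Delta/4)$ and go to Step 2.

We call one pass from Step 2 to Step 8 a *stage*, and we call $S$ the *budget*. Phase I is needed because projecting a point of $W$ reveals no normal. It supplies an infeasible point with small gap, and moving toward that point finds the boundary with little loss.

**Lemma 1.** In both phases, $\mathcal E(x_0)\le\Delta_0$. Suppose that $\sup_{y\in X_R}\Gamma(x^{\rm I};y)\le\epsilon$ and that a stage of Phase II starts with $\mathcal E(\bar x)\le\Delta$. Then Step 3 uses $O(\Lambda)$ projections and ends with $\bar w\notin W$ and $\mathcal E(\bar x)\le9\Delta/8$.

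*Proof.* See Section A.1.

The next lemma is the cancellation on which the method rests.

**Lemma 2.** In Step 8, $\mathcal E(x^+)\le\frac12\big(\mathcal E(\bar x)+\frac\Delta8+\Xi\big)$.

*Proof.* See Section A.2.

It remains to find a budget at which the test in Step 7 succeeds.

**Lemma 3.** We have $\|B_S\|\le\min\{2/\sigma_{\min},\,2S/\sigma_{\max}\}$. If $S\ge\kappa\Lambda$, then $\|I-A^TB_S\|\le\epsilon/(128\Delta_0)$.

*Proof.* See Section A.3.

**Lemma 4.** If $S\ge\kappa\max\{\Lambda,\ 471R\sqrt{M/\Delta}\}$, then $\Xi\le\Delta/4$.

*Proof.* See Section A.4.

**Theorem 1 (Complexity of Algorithm 1).** Algorithm 1 returns a point satisfying (3) after $O(\Lambda)$ stages. The budgets of all executions of Step 6 sum to $O(\kappa R\sqrt{M/\epsilon}+\kappa\Lambda^2)$.

*Proof.* We claim that $\mathcal E(\bar x)\le\Delta$ at Step 2, first in Phase I and then in Phase II. This holds initially by Lemma 1. If it holds at the start of a stage, Lemmas 1 and 2 give
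$$\mathcal E(x^+)\le\tfrac12\big(\tfrac98+\tfrac18+\tfrac14\big)\Delta=\tfrac34\Delta.$$
The comparison set of Phase I contains the true $X_R$. So $x^{\rm I}$ meets the hypothesis of Lemma 1, and it satisfies (3) if it is feasible.

Within a stage the budgets double. By Lemma 4 and $M\ge L$, they sum to $O(\kappa\Lambda+\kappa R\sqrt{M/\Delta})$. Now sum over the $O(\Lambda)$ values $\Delta=(3/4)^j\Delta_0>\epsilon$. ∎

## 3 Solving the Subproblem

We now obtain (5) with $O(S)$ oracle calls. We first treat a single center $c\in\mathbb R^n$, which need not lie in $V$. For $\mu,\beta>0$, let
$$D=\mathrm{diag}(\mu I_d,\beta I_n),\qquad \|u\|_D^2=\langle u,Du\rangle,\qquad r(u)=\mu\|u-x_0\|^2+\beta\|u^v-c\|^2.$$

**Algorithm 2 (Accelerated sliding).** The input is $(c,\mu,\beta)$.

1. Set $K=\lceil\sqrt{2L/\mu}\,\rceil$, $z_0=x_0$ and $\tilde u=(w_0,c)$.
2. For $k=1,\dots,K$:
   - Set $\alpha_k=\frac{2k}{K(K+1)}$, $N_k=\lceil\alpha_k\sigma_{\max}/\sqrt{\mu\beta}\,\rceil$ and $\lambda_k=\alpha_k/N_k$.
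   - Set $\hat x_k=\frac{k-1}{k+1}x_{k-1}+\frac2{k+1}z_{k-1}$ and $\varphi_k(u)=\langle\nabla g(\hat x_k),u\rangle+\frac{\mu}{\alpha_k}\|u-z_{k-1}\|^2+r(u)$.
   - Repeat $N_k$ times:
$$u\leftarrow\arg\min_{u'\in X}\big\{\lambda_k\langle Q\tilde u,u'\rangle+\lambda_k\varphi_k(u')+\|u'-\tilde u\|_D^2\big\},\qquad \tilde u\leftarrow u-\tfrac{\lambda_k}2D^{-1}Q(u-\tilde u).$$
   - Let $z_k$ be the mean of these $N_k$ points $u$, and set $x_k=\frac{k-1}{k+1}x_{k-1}+\frac2{k+1}z_k$.
3. Return $x=x_K$, $p=2\beta(x^v+\tilde u^v-2c)$ and
$$q=\mu\|x-x_0\|^2+\beta\|x^v-c\|^2+\frac{\|p\|^2}{16\beta}.$$

Each minimization is one projection onto $W$ and one onto $V$. The algorithm therefore uses $K$ gradients and $O(K+\sigma_{\max}/\sqrt{\mu\beta})$ oracle calls.

**Lemma 5.** The output satisfies $x\in X$ and, for all $y=(w,v)\in X$,
$$\Gamma(x;y)\le3\mu\|y-x_0\|^2-q+\langle p,v-c\rangle-\frac{\|p\|^2}{16\beta}.\tag{6}$$

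*Proof.* See Section B.1.

The negative term $-q$ lets us compare different runs.

**Lemma 6.** Let $(x,p,q)$ and $(x',p',q')$ be the outputs for $(c,\mu,\beta)$ and $(c',\mu',\beta)$, where $\frac12\le\mu/\mu'\le2$. Then $\langle p-p',c-c'\rangle\le5(q+q')$.

*Proof.* See Section B.2.

Now let $\Delta$, $\beta$ and $c(\cdot)$ be as in Step 5 of Algorithm 1. Put $a=c(1)-c(0)$ and $\delta=\Delta/72$. A *probe* at $t\in[0,1]$ with accuracy $\eta$ runs Algorithm 2 on $(c(t),\eta/(3R^2),\beta)$. It stores the output, the slope $b=\langle p,a\rangle$ and the affine function
$$\pi(s)=\eta-q+b(s-t).$$
By (6), for all $y\in X_R$ and $s\in[0,1]$,
$$\Gamma(x;y)\le\pi(s)+\langle p,v-c(s)\rangle-\frac{\|p\|^2}{16\beta}.\tag{7}$$
So it suffices to find a convex combination of stored functions that is at most $9\delta=\Delta/8$ on $[0,1]$.

**Algorithm 3 (Multilevel search).**

1. Set $I=[0,1]$ and $\eta=2^i\delta$, where $i\ge0$ is the least integer with $2^i\delta\ge4\beta\|a\|^2$.
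2. Probe both trisection points of $I$ with accuracy $\eta$.
3. If the stored functions satisfy $\max_{s\in[0,1]}\min_j\pi_j(s)\le9\delta$, choose convex weights $\vartheta_j$ with $\sum_j\vartheta_j\pi_j\le9\delta$ on $[0,1]$. Return the same combination of the stored pairs $(x,p)$.
4. If one of the two new probes has $|b|\,|I|>12\eta$, choose such a probe. Remove the leftmost sixth of $I$ if $b>0$ and the rightmost sixth if $b<0$, keeping $I$ closed. If there is no such probe, halve $\eta$. Go to Step 2.

The weights in Step 3 exist by linear programming duality, and finding them needs no oracle call.

**Theorem 2 (Complexity of Algorithm 3).** Algorithm 3 makes at most 64 probes at each accuracy and never uses an accuracy below $\delta$. Its output satisfies (5). It needs $O(S)$ oracle calls, of which $O(\Lambda+R\sqrt{L/\Delta})$ evaluate $\nabla g$.

*Proof.* See Section B.3.

Theorems 1 and 2 give our main result.

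**Corollary 1 (Main result).** Let Assumptions 1 and 2 hold, and let $W$ and $V$ be arbitrary closed convex sets. Given $x_0,L,\sigma_{\max},R,G$ and $\epsilon$, the CAXG method finds a point satisfying (3) with
$$O\left(\frac{\sigma_{\max}}{\sigma_{\min}}\left(R\sqrt{\frac{L+G\,C_W(\epsilon/G)}{\epsilon}}+\Lambda^2\right)\right)$$
calls of the oracle (2). It uses neither $\sigma_{\min}$ nor $C_W$.

*Proof.* By Theorem 2, one execution of Steps 5–7 of Algorithm 1 costs $O(S)$. By Lemma 1, Steps 3 and 4 cost $O(\Lambda)$ per stage. Apply Theorem 1. ∎

**Corollary 2 (Feasible output).** Suppose that (1) has a saddle point in $X_R$. Let
$$G_0=\|\nabla f(w_0)+Av_0\|+(L+\sigma_{\max})R,\qquad G\ge2G_0+2\sqrt{L\epsilon}.$$
If $\bar x$ satisfies (3), then $\hat x=(\mathrm{Prj}_W(\bar w),\bar v)\in X$ satisfies $\Gamma(\hat x;y)\le\epsilon$ for all $y\in X_R$. In particular, if $X$ has diameter at most $R$, the duality gap of $\hat x$ is at most $\epsilon$.

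*Proof.* See Section B.4.

**Remark 1.** If $\kappa$ and $M$ are known, each stage can start with a budget that satisfies Lemma 4. The method then uses only $O(R\sqrt{L/\epsilon}+\Lambda^2)$ gradients, whatever $\kappa$ and $C_W$ are.

## 4 Problems with a Given Modulus of Smoothness

We say that $W$ *has modulus* $\omega$ if $\mathrm{dist}(z+e,W)\le\omega(\|e\|)$ for all inward pairs, where $\omega(0)=0$. Call $\omega$ *admissible* if, for $t>0$,

- $0<\omega(t)\le t$,
- $\omega(t)/t$ is nondecreasing, and
- $\omega(t)/t^2$ is nonincreasing.

The main examples are $\min\{t,Ht^{1+\theta}\}$ with $0\le\theta\le1$. Every closed convex set has modulus $t$.

An admissible $\omega$ is continuous and increases strictly from $0$ to $\infty$. Put
$$\gamma=\epsilon/G,\qquad \ell=\omega^{-1}(\gamma),\qquad \ell_0=\min\{\ell,\sqrt{\epsilon/L}\}.$$
Considering $t\le\ell$ and $t\ge\ell$ separately gives
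$$\gamma\min\{t/\ell,\ t^2/\ell^2\}\le\omega(t)\le\gamma\,(1+t^2/\ell^2).\tag{8}$$
Hence $C_W(\gamma)\le\gamma/\ell^2$, and Corollary 1 gives the bound $O(\kappa R/\ell_0+\kappa\Lambda^2)$. Its leading term cannot be improved unless the classical term $\sigma_{\max}R^2/\epsilon$ is already smaller.

**Theorem 3 (Lower bound).** Let $\omega$ be admissible, $\kappa\ge4$, $R\ge60\ell_0$ and $\sigma_{\max}R^2\ge30\epsilon$. Suppose that a deterministic method reaches (3) within $T$ calls of (2) on every instance, in every dimension, that satisfies Assumptions 1 and 2 and whose set $W$ has modulus $\omega$. Then
$$T\ge\frac1{12}\min\left\{\frac{\kappa R}{240\,\ell_0},\ \frac{\sigma_{\max}R^2}{30\,\epsilon}\right\}.$$
This holds even for instances with $V=\mathbb R^n$, $h=0$ and a saddle point in $X_R$. It also holds if the oracle returns $A^TAv$ as well, as in [1].

*Proof.* See Section C.

Fix all parameters except $\epsilon$, with $\kappa\ge4$. If $\omega(t)/t\to0$ as $t\to0$, then $\ell_0/\epsilon\to\infty$. For all small $\epsilon$, the optimal deterministic complexity is therefore
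$$\Theta\left(\kappa R\sqrt{\frac L\epsilon}+\frac{\kappa R}{\omega^{-1}(\epsilon/G)}\right)=o(1/\epsilon).$$
Otherwise $\omega(t)/t$ is bounded away from zero. Then $\ell$ is of order $\epsilon$, and order $1/\epsilon$ calls are necessary.

## 5 Conclusion and Future Work

We have extended the accelerated rate for full rank bilinear minimax problems to a constrained primal variable. We have also determined the optimal deterministic complexity, as $\epsilon\to0$, for every admissible modulus of smoothness that is $o(t)$. We have not optimized the constants or tested the method numerically. It remains open whether the additive term $\kappa\Lambda^2$ can be reduced to $\kappa\Lambda$, and whether Theorem 3 holds for randomized methods. For sets with corners our bound is of order $1/\epsilon$, so intersections of a few smooth sets are a natural next case.

## A Proofs for Section 2

### A.1 Proof of Lemma 1

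Since $g$ is convex and $Q$ is skew-symmetric, every $y\in X_R$ satisfies
$$\Gamma(x_0;y)\le\langle\nabla g(x_0)+Qx_0,x_0-y\rangle\le\Delta_0.$$
As $w_0\in W$, this proves the first claim.

If $\bar w\notin W$, Step 3 does nothing. Otherwise, the convex function $\sup_{y\in X_R}\Gamma(\cdot;y)$ is at most $\Delta$ at $\bar x$ and at $x^{\rm I}$, and hence on the whole segment. The primal block of the selected end is within $\Delta/(8G)$ of $W$. So $\mathcal E\le9\Delta/8$ there.

To count the projections, let $x$ be either original end and put $s=\|x-x_0\|/R$. By strong convexity,
$$\Delta_0\ge\Gamma(x;x_0)\ge-\Delta_0s+\epsilon s^2.$$
As $\Delta_0\ge\epsilon$, this gives $s\le2\Delta_0/\epsilon$. The ratio of the initial length to the target length is therefore at most $32GR\Delta_0/(\epsilon\Delta)\le32\Delta_0^2/\epsilon^2$. Each halving takes one projection. ∎

### A.2 Proof of Lemma 2

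Fix $y=(w,v)\in X_R$. Smoothness of $f$ and $\|\bar w-z\|=\mathrm{dist}(\bar w,W)$ give
$$\Gamma((\bar w+e,\bar v);y)\le\Gamma(\bar x;y)+\langle\nabla f(\bar w)+Av,e\rangle+\tfrac L2\|e\|^2,\tag{9}$$
$$\mathrm{dist}(\bar w+e,W)\le\mathrm{dist}(\bar w,W)+\mathrm{dist}(z+e,W).\tag{10}$$
Since $e=-B_Sp$, the definition of $c(t)$ gives
$$\langle p,v-c(t)\rangle=\langle p,v-v_0\rangle-\langle e,\nabla f(\bar w)+Av_0+tG\nu\rangle.$$
Take $t=1$ if $\langle\nu,e\rangle>0$, and $t=0$ otherwise. Then
$$\langle p,v-c(t)\rangle+\langle\nabla f(\bar w)+Av,e\rangle=\langle p+A^Te,v-v_0\rangle-G\langle\nu,e\rangle_+.$$
Add (5) for this $t$, (9), and $G$ times (10). Using $\|v-v_0\|\le R$, we obtain
$$\Gamma((\bar w+e,\bar v);y)+G\,\mathrm{dist}(\bar w+e,W)+\Gamma(x';y)\le\mathcal E(\bar x)+\tfrac\Delta8+\Xi.$$
By convexity and $x'\in X$, the left side is at least $2\big(\Gamma(x^+;y)+G\,\mathrm{dist}(w^+,W)\big)$. Take the supremum over $y$. ∎

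### A.3 Proof of Lemma 3

For $0\le\lambda\le\tau^2\sigma_{\max}^2$, the argument in the numerator of $E_S$ lies in $[1,\frac{1+\tau^2}{1-\tau^2}]$. So $0<E_S(\lambda)\le1$.

For $\tau^2\sigma_{\max}^2\le\lambda\le\sigma_{\max}^2$, the argument lies in $[-1,1]$. Also
$$T_S\Big(\frac{1+\tau^2}{1-\tau^2}\Big)\ge\frac12\Big(\frac{1+\tau}{1-\tau}\Big)^S\ge\frac12\exp(2\Lambda).$$
Hence $|E_S(\lambda)|\le2\exp(-2\Lambda)\le\epsilon/(128\Delta_0)$ on this interval. If $S\ge\kappa\Lambda$, the interval contains the spectrum of $A^TA$. Since $I-A^TB_S=E_S(A^TA)$, the second claim follows.

Markov's inequality states that a polynomial of degree $S$ with absolute value at most $1$ on an interval of length $l$ has derivative at most $2S^2/l$ in absolute value there. So for $0<\sigma\le\sigma_{\max}$,
$$0\le1-E_S(\sigma^2)\le\min\{2,\ 2S^2\sigma^2/\sigma_{\max}^2\}\le2S\sigma/\sigma_{\max}.$$
The singular values of $B_S$ are $(1-E_S(\sigma^2))/\sigma$, where $\sigma$ ranges over those of $A$. This proves the first claim. ∎

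### A.4 Proof of Lemma 4

In Phase II, let $e'=e-\langle\nu,e\rangle_+\nu$. Then $(z,e')$ is an inward pair and $\|e'\|\le\|e\|$. By (4),
$$G\big(\mathrm{dist}(z+e,W)-\langle\nu,e\rangle_+\big)\le G\,\mathrm{dist}(z+e',W)\le\frac\epsilon8+8G\,C_W(\epsilon/G)\|e\|^2.$$
In Phase I the left side is zero. In both phases, Lemma 3 and $\epsilon<\Delta$ give
$$\Xi\le\frac\Delta8+\Big(\frac{32M}{\sigma_{\min}^2}-\frac1{32\beta}\Big)\|p\|^2+\Big(\frac{R\epsilon}{128\Delta_0}\|p\|-\frac{\|p\|^2}{32\beta}\Big).$$
Since $471^2\ge216\cdot1024$, we have $\beta\le\sigma_{\min}^2/(1024M)$. So the first bracket is nonpositive.

The second bracket is at most $8\beta R^2\epsilon^2/(128\Delta_0)^2$. Because $\beta R^2\le216\Delta_0^2/\Delta$, this is at most $\frac{1728}{16384}\epsilon^2/\Delta\le\Delta/8$. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 5

The points $z_k$, $\hat x_k$ and $x_k$ are convex combinations of points of $X$, so they lie in $X$. Fix $y=(w,v)\in X$.

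*One inner step.* Let $\tilde u$ and $\tilde u^+$ be the values before and after the step. Optimality of $u$ gives
$$\langle\lambda_kQ\tilde u+\lambda_k\nabla\varphi_k(u)+2D(u-\tilde u),\ u-y\rangle\le0.$$
By the update rule, this becomes
$$\begin{aligned}\lambda_k\langle Qu+\nabla\varphi_k(u),u-y\rangle&\le2\langle D(\tilde u-\tilde u^+),u-y\rangle\\&=\|y-\tilde u\|_D^2-\|y-\tilde u^+\|_D^2+\|u-\tilde u^+\|_D^2-\|u-\tilde u\|_D^2.\end{aligned}$$
We have $\lambda_k\|D^{-1/2}QD^{-1/2}\|\le\lambda_k\sigma_{\max}/\sqrt{\mu\beta}\le1$, so $\|u-\tilde u^+\|_D\le\|u-\tilde u\|_D$. Also $\langle Qu,u-y\rangle=\langle Qy,u-y\rangle$.

*One outer step.* Let $\tilde u_k$ be the value of $\tilde u$ after iteration $k$, with $\tilde u_0=(w_0,c)$. The map $u\mapsto\langle\nabla\varphi_k(u),u-y\rangle$ is a convex quadratic. Summing over the inner steps and applying Jensen's inequality gives
$$\begin{aligned}&\alpha_k\langle\nabla g(\hat x_k)+Qy+\nabla r(z_k),z_k-y\rangle+\mu\|z_k-z_{k-1}\|^2\\&\qquad\le\mu\|y-z_{k-1}\|^2-\mu\|y-z_k\|^2+\|y-\tilde u_{k-1}\|_D^2-\|y-\tilde u_k\|_D^2.\end{aligned}\tag{11}$$
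Let $\bar\alpha_k=\sum_{i\le k}\alpha_i=\frac{k(k+1)}{K(K+1)}$. Then $\bar\alpha_kx_k=\bar\alpha_{k-1}x_{k-1}+\alpha_kz_k$ and $x_k-\hat x_k=\frac2{k+1}(z_k-z_{k-1})$. Moreover, $\frac L2\bar\alpha_k(\frac2{k+1})^2\le2L/K^2\le\mu$. Smoothness and convexity of $g$ at $\hat x_k$ therefore give
$$\bar\alpha_kg(x_k)\le\bar\alpha_{k-1}g(x_{k-1})+\alpha_kg(y)+\alpha_k\langle\nabla g(\hat x_k),z_k-y\rangle+\mu\|z_k-z_{k-1}\|^2.\tag{12}$$

*Summation.* Add (11) and (12) over $k$, and note that $\bar\alpha_K=1$ and $x=\sum_k\alpha_kz_k$. Jensen's inequality for $u\mapsto\langle\nabla r(u),u-y\rangle$ yields
$$\Gamma(x;y)\le\mu\|y-x_0\|^2+\langle\nabla r(x),y-x\rangle+\|y-\tilde u_0\|_D^2-\|y-\tilde u_K\|_D^2.\tag{13}$$
The remaining terms satisfy
$$\langle\nabla r(x),y-x\rangle\le\mu\|y-x_0\|^2-\mu\|x-x_0\|^2+2\beta\langle x^v-c,v-c\rangle-2\beta\|x^v-c\|^2,$$
$$\|y-\tilde u_0\|_D^2-\|y-\tilde u_K\|_D^2\le\mu\|y-x_0\|^2+2\beta\langle\tilde u_K^v-c,v-c\rangle-\beta\|\tilde u_K^v-c\|^2.$$
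Finally, $\|p\|^2/(8\beta)\le\beta\|x^v-c\|^2+\beta\|\tilde u_K^v-c\|^2$. Substituting these three bounds into (13) gives (6). ∎

### B.2 Proof of Lemma 6

Apply (6) with $y=x'$. Use $3\mu\le6\mu'$ and
$$\langle p,x'^v-c\rangle\le\langle p,c'-c\rangle+\frac{\|p\|^2}{8\beta}+2\beta\|x'^v-c'\|^2.$$
This gives
$$\Gamma(x;x')\le\langle p,c'-c\rangle+6\mu'\|x'-x_0\|^2+2\beta\|x'^v-c'\|^2-\mu\|x-x_0\|^2-\beta\|x^v-c\|^2.$$
Add the same inequality with the two runs exchanged. The left sides cancel, and the right sides sum to at most $-\langle p-p',c-c'\rangle+5(q+q')$. ∎

### B.3 Proof of Theorem 2

Call one pass through Steps 2–4 a *round*. Call a probe *flat* if $|b|\,|I|\le12\eta$. Every point of $I$ is within $\frac23|I|$ of both trisection points. If a probe at $t$ causes the removal of $s$, then
$$b(s-t)<-2\eta,\qquad\text{and hence}\qquad\pi(s)<0.\tag{14}$$
If a round does not stop, there is a point $s^*\in[0,1]$ at which all functions stored so far are positive. By (14), $s^*$ has not been removed.

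*The last level.* Suppose that $\eta=\delta$ and both probes are flat. Their functions are at most $\delta+8\delta$ on $I$. At each point outside $I$, some stored function is negative. So Step 3 stops, and $\eta$ never falls below $\delta$.

*The first level.* Here $4\beta\|a\|^2\le\eta$, so
$$|b|\le\frac{\|p\|^2}{16\beta}+4\beta\|a\|^2\le q+\eta.$$
If the first round does not stop, then $\pi(s^*)>0$ gives $q<\eta+\frac23|b|$. Hence $|b|<6\eta$, and both probes are flat. This level has one round.

*The other levels.* Let $I_0$ be the interval at the start of level $\eta$. The previous round made flat probes with accuracy $2\eta$ at the trisection points $t_1,t_2$ of $I_0$. Denote their data by $b_j,q_j$.

Suppose that the first $k$ rounds of level $\eta$ all end with a removal, and take $s^*$ for the $k$-th of them. Flatness and $\pi_j(s^*)>0$ give
$$|b_j(s-t_j)|\le16\eta\quad(s\in I_0),\qquad q_j<18\eta.$$
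Consider any probe in these $k$ rounds, with data $t,b,q$. Lemma 6 gives $(b-b_j)(t-t_j)\le5(q+q_j)$. Together with $\pi(s^*)>0$, this yields
$$b(t_j-t)\ge-106\eta-5q,\qquad b(s^*-t)>q-\eta.\tag{15}$$
Put $s_j=(105s^*+t_j)/106\in I_0$. By (15),
$$b(s_j-t)>\frac{100q-211\eta}{106}>-2\eta.$$
By (14), neither $s_1$ nor $s_2$ is removed in these rounds. Their distance is $|I_0|/318$. Hence $(5/6)^k\ge1/318$, so $k\le31$. Each level therefore has at most 32 rounds.

*The output.* Combine the inequalities (7) with the weights $\vartheta_j$. Convexity of $\Gamma(\cdot;y)$ and of $\|\cdot\|^2$ gives (5).

*The cost.* By Lemma 3, $\|a\|\le2GS/\sigma_{\max}$. So $4\beta\|a\|^2/\delta=O(G^2R^2/\Delta^2)=O(\Delta_0^2/\epsilon^2)$, and there are $O(\Lambda)$ levels.

At accuracy $2^i\delta$ we have $\mu=2^i\Delta/(216R^2)$. Thus
$$\frac{\sigma_{\max}}{\sqrt{\mu\beta}}=2^{-i/2}S,\qquad K=O\big(1+2^{-i/2}R\sqrt{L/\Delta}\big).$$
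Summing over $i$ gives $O(\Lambda+R\sqrt{L/\Delta})$ gradients and $O(S+\Lambda+R\sqrt{L/\Delta})=O(S)$ calls. ∎

### B.4 Proof of Corollary 2

Let $x^*=(w^*,v^*)\in X_R$ be a saddle point. Put $\hat w=\mathrm{Prj}_W(\bar w)$ and $s=\|\hat w-\bar w\|$. Whenever $\|v-v_0\|\le R$, we have $\|\nabla f(w^*)+Av\|\le G_0$.

The saddle point property gives $\Phi(w^*,\bar v)\le\Phi(w^*,v^*)$ and $\langle\nabla f(w^*)+Av^*,\hat w-w^*\rangle\ge0$. Since $f$ is convex and $L$-smooth on $\mathbb R^d$,
$$\epsilon\ge\Gamma(\bar x;x^*)+Gs\ge\frac1{2L}\|\nabla f(\bar w)-\nabla f(w^*)\|^2+(G-G_0)s.$$
Hence $s\le2\epsilon/G$ and $\|\nabla f(\bar w)-\nabla f(w^*)\|\le\sqrt{2L\epsilon}$. For $y=(w,v)\in X_R$, smoothness now gives
$$\Gamma(\hat x;y)-\Gamma(\bar x;y)=\Phi(\hat w,v)-\Phi(\bar w,v)\le\Big(G_0+\sqrt{2L\epsilon}+\frac{L\epsilon}G\Big)s\le Gs.$$
The claim follows from (3). If $X$ has diameter at most $R$, it is compact, a saddle point exists, and $X_R=X$. ∎

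## C Proof for Section 4

We prove Theorem 3. Let $Y=\sigma_{\max}R^2/(30\epsilon)$ and
$$m=\lfloor\min\{\kappa/4,\ Y\}\rfloor,\qquad N=\lfloor\min\{R/(60\ell_0),\ Y/m\}\rfloor.$$
Both integers are at least $1$. Using $\lfloor s\rfloor\ge s/2$ for $s\ge1$, and $R\ge60\ell_0$, we get
$$Nm\ge\tfrac14\min\{\kappa R/(240\ell_0),\ Y\}.\tag{16}$$
It suffices to prove $T\ge Nm/3$.

### C.1 The instance

Split a path with $J=N(m+1)$ nodes into $N$ consecutive blocks of $m+1$ nodes. Edge $i$ joins nodes $i$ and $i+1$. Call it *inner* if both nodes lie in one block, and *outer* otherwise. Give the two end nodes of each block the weight $m_i=m$, and all other nodes the weight $m_i=1$. Each block has total weight at most $3m$.

The primal variable is $(\xi,w)\in\mathbb R\times\mathbb R^J$. The dual variable has one coordinate for each inner edge, so $n=Nm$. The coupling does not involve $\xi$ and is given by
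$$(A^Tw)_i=\frac{\sigma_{\max}}2\Big(\frac{w_i}{\sqrt{m_i}}-\frac{w_{i+1}}{\sqrt{m_{i+1}}}\Big)\qquad(i\text{ inner}).$$
Since all $m_i\ge1$, we have $\|A\|\le\sigma_{\max}$.

Given $b\in\mathbb R^n$, solve $A^Tw=\frac{\sigma_{\max}}2b$ with $w_i=0$ at the first node of each block. By Cauchy–Schwarz, $w_i^2/m_i$ is at most $m$ times the squared norm of that block of $b$. Hence $\|w\|^2\le3m^2\|b\|^2$. So $A$ has full column rank, and its singular values are at least $\sigma_{\max}/(4m)\ge\sigma_{\min}$.

Let $w_i^*=\alpha\sqrt{m_i}$, with $\alpha>0$ chosen so that $\|w^*\|=R/2$. Then $A^Tw^*=0$ and $R\le2\alpha\sqrt{3mN}$. Let $\Pi$ be the orthogonal projector onto the span of the orthonormal vectors $\mathbf e_1$ and $(\mathbf e_i-\mathbf e_{i+1})/\sqrt2$ for outer $i$. The vector $\Pi w^*$ is a multiple of $\mathbf e_1$.

Define the Huber function
$$\psi(r)=\max_{\|y\|\le\gamma/(2\ell)}\Big\{\langle y,r\rangle-\frac{\ell^2}{4\gamma}\|y\|^2\Big\}.$$
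It is convex, radial, nonnegative and $(2\gamma/\ell^2)$-smooth. It is Lipschitz with constant $\gamma/(2\ell)\le\frac12$, and
$$\psi(r)\ge\frac{\gamma\|r\|}{2\ell}-\frac\gamma{16}.\tag{17}$$
With $\Psi(w)=\psi(\Pi(w-w^*))$, set
$$W=\{(\xi,w):\xi\ge\Psi(w)\},\qquad f(\xi,w)=\frac G2\xi+\frac L2\|\Pi(w-w^*)\|^2,\qquad V=\mathbb R^n,\qquad h=0.$$
The starting point is $x_0=((\Psi(0),0),0)$, where $0\le\Psi(0)\le R/4$. The point $((0,w^*),v)$ lies in $X_R$ whenever $\|v\|\le R/2$. For $v=0$ it is a saddle point.

At $z=(\Psi(w),w)$, the outer normal is proportional to $(-1,\nabla\Psi(w))$. An inward pair with $e=(e_\xi,e_w)$ therefore has $e_\xi\ge\langle\nabla\Psi(w),e_w\rangle$. Moving vertically to the epigraph gives
$$\mathrm{dist}(z+e,W)\le\Psi(w+e_w)-\Psi(w)-\langle\nabla\Psi(w),e_w\rangle.\tag{18}$$
This holds for the epigraph of any differentiable convex function. Here the right side is at most $\gamma\min\{\|e\|/\ell,\|e\|^2/\ell^2\}$. By (8), $W$ has modulus $\omega$.

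### C.2 An accurate point must reach the last node

Suppose that $((\xi,w),\bar v)$ satisfies (3) and $w_J=0$. Put $r=\Pi(w-w^*)$. The function $\Psi(w)-\xi$ is 2-Lipschitz and nonpositive on $W$, so $\mathrm{dist}((\xi,w),W)\ge(\psi(r)-\xi)/2$.

Compare with the points $((0,w^*),v)$ for $\|v\|\le R/2$. This gives
$$\frac G2\psi(r)+\frac L2\|r\|^2+\frac R2\|A^Tw\|\le\epsilon.$$
With (17), it follows that $\|r\|\le5\ell_0$ and $\|A^Tw\|\le2\epsilon/R$.

Let $u_i=(w_i-w_i^*)/\sqrt{m_i}$. Then $u_J=-\alpha$ and
$$\|r\|^2=mu_1^2+\frac m2\sum_{i\text{ outer}}(u_i-u_{i+1})^2.$$
Sum the increments of $u$ along the path. Apply Cauchy–Schwarz once to $u_1$ and the $N-1$ outer increments, and once to the $Nm$ inner increments:
$$\alpha\le\sqrt{\frac{2N}m}\,\|r\|+\frac{2\sqrt{Nm}}{\sigma_{\max}}\|A^Tw\|.$$
Multiplying by $2\sqrt{3mN}$ yields
$$R\le5N\|r\|+\frac{7Nm}{\sigma_{\max}}\|A^Tw\|\le25N\ell_0+\frac{14Nm\epsilon}{\sigma_{\max}R}\le\Big(\frac{25}{60}+\frac{14}{30}\Big)R<R.$$
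This is a contradiction. So every point satisfying (3) has $w_J\ne0$.

### C.3 Hiding the last node

Let $E_j$ be the span of the $\xi$-axis and the nodes $i\le j$. Let $F_j$ be the span of the inner edges $i\le j$.

A query in $E_j\times F_j$ has all its answers in $E_{j+1}$ and $F_{j+1}$. For $Av$, $A^Tw$, $A^TAv$ and $\nabla f$, this follows from the definitions. For the projection it follows because $\psi$ is radial: by the optimality condition, $\mathrm{Prj}_W$ changes $w$ only by a multiple of $\Pi(w-w^*)$. Also, two consecutive edges are never both outer, so $\dim F_{j+2}>\dim F_j$ whenever $j+2<J$.

Suppose that $3T+1<J$. We rotate the instance by orthogonal maps $U$ of the primal space and $Z$ of the dual space, with $U$ fixing the $\xi$-axis pointwise. Such rotations preserve $x_0$, the assumptions and the modulus. We choose them while the method runs. After $t$ calls, $U$ is fixed on $E_{3t}$, $Z$ is fixed on $F_{3t}$, and these restrictions determine all answers so far.

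For $t<T$, the next query is then determined. Both chains of subspaces gain a dimension between the indices $3t$ and $3t+2$. So we can extend the isometries to make the query lie in $UE_{3t+2}\times ZF_{3t+2}$. Extend them arbitrarily to $E_{3t+3}$ and $F_{3t+3}$. This determines the answer and completes the induction step.

After $T$ calls, extend $U$ so that the primal output lies in $UE_{3T+1}$, and complete both maps arbitrarily. In the unrotated coordinates the output has $w_J=0$, which contradicts Section C.2. Hence $3T+1\ge J\ge Nm+1$, and (16) completes the proof. ∎
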